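# Neural Tangent Kernel Regression in the Ordered Phase: Width Exponential in Depth Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ordered phase of initialization, the entries of the Neural Tangent Kernel (NTK) of a ReLU network concentrate even when the depth $L$ is comparable to the width $M$. This suggests that the infinite-width kernel describes such networks. We show that this conclusion does not extend from the entries of the kernel to its predictions, and we find the exact order of width at which it does. Let $a=\sigma_w^2/2<1$. With random biases, regression with the empirical NTK agrees asymptotically with its infinite-width counterpart if and only if $M\gg a^{-L/2}$. Below this exponential width, the prediction at a test point comes arbitrarily close to each training label with probability bounded away from zero. Ridge regularization removes this randomness only by making the predictor trivial. With zero biases, the threshold is $M\gg L$. These results follow from a limit law for the data-dependent part of the NTK, in terms of a Poisson sum over the few neurons whose activation differs between inputs.

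## 1. Introduction

The linearization of a Deep Neural Network (DNN) $f$ around its initial parameters is a kernel method. Its kernel is the *Neural Tangent Kernel* (NTK) $\Theta(x,\tilde x):=\langle\nabla f(x),\nabla f(\tilde x)\rangle$, where gradients are taken with respect to all parameters. If the centered linearized network is trained to convergence on inputs $X$ and labels $y$ with the square loss, its output at a test point $x_0$ is

$$\hat y(x_0)=\Theta(x_0,X)\,\Theta(X,X)^{-1}y. \tag{1}$$

At fixed depth, the normalized NTK has a deterministic limit as the width grows (Jacot et al., 2018; Arora et al., 2019; Yang, 2020). Most applications of NTK theory substitute this limit into (1). We ask how wide a deep network must be for the substitution to be valid. Two lines of work bear on this question.

**Entries of the kernel.** Concentration of the NTK depends on the phase of initialization: *ordered*, *chaotic*, or the *edge of chaos* (EOC) (Poole et al., 2016). For ReLU networks at the EOC, width polynomial in depth is sufficient (Arora et al., 2019; Buchanan et al., 2021), and $M\gg L$ is necessary (Hanin & Nica, 2020a). Seleznova & Kutyniok (2022) studied all three phases with zero initial biases and $L/M\to\lambda$. They proved that the dispersion $\mathbb E[\Theta^2(x,x)]/\mathbb E^2[\Theta(x,x)]$ tends to one in the ordered phase for every $\lambda$. They also bounded the dispersion of the non-diagonal entries, and inferred that the infinite-width limit approximates the whole NTK matrix in this phase. Experiments with random biases likewise show low dispersion in the ordered phase (Seleznova & Kutyniok, 2020), including for convolutional networks (Matveev et al., 2026).

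**Predictions of the kernel.** In the ordered phase, the infinite-width NTK approaches a constant as depth grows (Hayou et al., 2019; Jacot et al., 2019). Xiao et al. (2020) found that the predictor (1) nevertheless keeps a data-dependent limit, which is determined by the vanishing corrections to that constant. These works send the width to infinity first. Entrywise concentration does not control such corrections at finite width.

### 1.1. Contributions

In Section 3 we study the **data-dependent part of the NTK** for fully-connected ReLU networks in the ordered phase.

- With random biases, its **dispersion is at least of order $a^{-L/2}/M$**, although the dispersion of every entry tends to one.
- We derive a **limit law** for it. The leading term is deterministic above a critical width and is a Poisson sum otherwise.

In Section 4 we derive the consequences for **kernel regression**.

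- We find the **critical width** for replacing the empirical predictor by the infinite-width one. It is $a^{-L/2}$ with random biases and $L$ with zero biases. In particular, the replacement fails for every $\lambda>0$ in the setting of Seleznova & Kutyniok (2022). To our knowledge, no exponential lower bound on the width was known for this problem.
- With random biases and subcritical width, the predictor is **random or trivial** for every choice of ridge parameter.
- With random biases, the **condition number** of the NTK is of order $\max(a^{-L/2},a^{-L}/M)$. At polynomial width, its exponential rate is twice the infinite-width rate.

## 2. Preliminaries

We consider networks with input dimension $n_0$, hidden widths $n_1=\dots=n_{L-1}=M$ and scalar output:

$$h^\ell=W^\ell x^{\ell-1}+b^\ell,\qquad x^\ell=\phi(h^\ell),\qquad x^0=x,\qquad f(x)=W^Lx^{L-1}+b^L,$$

where $\phi(t)=\max(t,0)$. There is a test input $x_0$ and a fixed number $m\ge2$ of training inputs $X=(x_1,\dots,x_m)$. All $m+1$ inputs are distinct. A subscript $i$ denotes evaluation at $x_i$, and $\Theta_{ij}:=\Theta(x_i,x_j)$. We write $|\cdot|$ for the Euclidean norm, $\|Z\|_p:=(\mathbb E|Z|^p)^{1/p}$, and $\Rightarrow$ for convergence in law.

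### 2.1. Initialization and scaling

The parameters are independent, with $W^\ell_{nk}\sim\mathcal N(0,\sigma_w^2/n_{\ell-1})$ and $b^\ell_n\sim\mathcal N(0,\sigma_b^2)$. All weights and biases are trainable. Throughout, $a:=\sigma_w^2/2\in(0,1)$. We treat two settings.

- **(B) Random biases.** Here $\sigma_b>0$, and $n_0$ and the inputs are fixed. We put $q:=\sigma_b^2/(1-a)$.
- **(Z) Zero biases.** Here $\sigma_b=0$, $n_0=\alpha_0M$, and the inputs are unit vectors with a fixed Gram matrix. This is the setting of Seleznova & Kutyniok (2022).

Unless stated otherwise, limits are taken as

$$L\to\infty,\qquad M\to\infty,\qquad L/M\to\lambda\in[0,\infty).$$

The case $\lambda=0$ allows the width to grow arbitrarily fast.

Put $z_i^\ell:=(\sigma_wx_i^{\ell-1}/\sqrt{n_{\ell-1}},\ \sigma_b)$. Then $h^\ell_{i,n}=\langle g^\ell_n,z^\ell_i\rangle$ for independent standard Gaussian vectors $g_n^\ell$. Let $\theta_{ij}^\ell$ be the angle between $z_i^\ell$ and $z_j^\ell$. We say that a neuron *flips* if it is active on some of the inputs and inactive on others. We use the following scales.

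| Scale | (B) | (Z) |
|---|---|---|
| Entries of the NTK, $\nu$ | $qM/2$ | $1$ |
| Angles in layer $\ell$, $\epsilon_\ell$ | $a^{\ell/2}$ | $1/\ell$ |
| $\beta:=\lim_\ell\epsilon_{\ell+1}/\epsilon_\ell$ | $\sqrt a$ | $1$ |
| Depth of the last flips, $K$ | largest $\ell\le L-1$ with $M\epsilon_\ell\ge1$ | $L-1$ |

Finally, let $\eta:=a^{L-K}\epsilon_K$ and $s:=\nu\eta$. In (B), $\eta\asymp\min(a^{L/2},Ma^L)$. In (Z), $\eta\asymp1/L$.

### 2.2. Kernel regression and the contrast matrix

For a deterministic ridge parameter $\rho\ge0$, the prediction at $x_0$ is $\langle w_\rho,y\rangle$, where

$$w_\rho:=(\Theta(X,X)+\rho I)^{-1}\Theta(X,x_0),\qquad w:=w_0 .$$

We will see that the inverse exists with probability tending to one. For fixed $L$, the matrix $(\Theta_{ij}/\nu)$ converges in probability to a deterministic matrix $\Theta_L^\infty$ as $M\to\infty$ (see, e.g., Yang, 2020). We write $w_L^\infty$ for the vector $w$ computed from $\Theta^\infty_L$.

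We measure the dependence of the kernel on the data by the *contrast matrix*

$$\Gamma_{ij}:=\Theta_{ij}-\Theta_{i0}-\Theta_{0j}+\Theta_{00},\qquad1\le i,j\le m .$$

It is the Gram matrix of the vectors $\nabla f(x_i)-\nabla f(x_0)$.

## 3. Variability of the contrast matrix

### 3.1. Dispersion

**Theorem 3.1 (Dispersion of entries and contrasts).**

1. *In both settings, $\Theta_{ij}/\nu\to1/(1-a)$ in mean square for all $i,j$. Hence the dispersion of every entry tends to one.*
2. *In setting (B), there is $c>0$ such that, for all large $L$ and all $1\le i\le m$,*
$$\frac{\mathbb E[\Gamma_{ii}^2]}{\mathbb E^2[\Gamma_{ii}]}\ge c\,\frac{a^{-L/2}}{M}.$$

Below exponential width, the moments of $\Gamma$ are dominated by rare initializations. We therefore study its distribution.

### 3.2. The limit law

Every sequence of pairs $(L,M)$ has a subsequence along which

$$M\epsilon_K\to\tau\in(0,\infty],\qquad L-1-K\to J\in\{0,1,\dots,\infty\},\qquad(\theta_{ij}^K/\epsilon_K)\Rightarrow(d_{ij}). \tag{2}$$

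Along it, $\tau=\infty$ exactly when $M\epsilon_L\to\infty$, and then $J=0$ and $\lambda=0$.

By Lemmas A.1 and A.2, $d_{ij}>0$ for $i\ne j$. In (B), these distances are deterministic and do not depend on the sequence. In (Z), they equal $3\pi$ if $\lambda=0$ and may be random otherwise.

Given $d$, let $\xi\in\mathbb R^m$ be a centered Gaussian vector with covariance $G_{ij}:=\frac12(d_{0i}^2+d_{0j}^2-d_{ij}^2)$. For non-empty $A\subseteq\{1,\dots,m\}$, let $\mathbf 1_A$ be its indicator vector and put

$$\mu_A:=\sqrt{2/\pi}\int_0^\infty\mathbb P\big(\{i:\xi_i>t\}=A\mid d\big)\,dt .$$

Define

$$\Lambda_A:=\frac1\tau\sum_{t\in\mathbb Z,\ t\le J}a^{-t}\chi^2_{A,t}\quad\text{if }\tau<\infty,\qquad\Lambda_A:=\frac{\mu_A}{1-a/\beta}\quad\text{if }\tau=\infty. \tag{3}$$

Here, given $d$, the variables $\chi^2_{A,t}$ are independent, and each is a sum of a Poisson$(\tau\beta^t\mu_A)$ number of independent squared standard Gaussians. The series converges almost surely: its part with $t\le0$ has finite conditional mean, and only finitely many other terms are non-zero.

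Let $R$ be independent of all these variables, with $\log R\sim\mathcal N(-5\lambda/2,5\lambda)$ in (B) and $R=1$ in (Z).

**Theorem 3.2 (Limit law of the contrast matrix).** *Along any sequence satisfying (2), we have $\Gamma/s=\Gamma^F+\Gamma^S+o_P(1)$ for positive semidefinite matrices $\Gamma^F,\Gamma^S$ with the following properties.*

1. *The **flip part** converges in law to an almost surely positive definite matrix:*
$$\Gamma^F\Rightarrow\mathcal L:=\frac{2R}{1-a}\sum_A\Lambda_A\mathbf 1_A\mathbf 1_A^\top .$$
2. *The **smooth part** $\Gamma^S$ tends to zero in probability in (Z). In (B), it satisfies $\limsup\|\operatorname{tr}\Gamma^S\|_p\le C_p\lambda$ for every $p\ge1$.*

**Remark 1.** In (B) with $L\ll M\ll a^{-L/2}$, we have $J=\infty$ and $\Gamma/s\Rightarrow\mathcal L$. Shifting $t$ in (3) shows that $\Psi(u):=-\log\mathbb Ee^{-u\Lambda_A}$ satisfies $\Psi(u/a)=a^{-1/2}\Psi(u)$. Thus $\Lambda_A$ is semistable of index $1/2$ and has infinite mean.

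### 3.3. Proof ideas

In (B), about $Ma^{\ell/2}$ neurons flip in layer $\ell$, and each contributes about $a^{L-\ell}$ to $\Gamma$. The total contribution of a layer therefore grows with $\ell$ for as long as the layer contains flips. Consequently, the deepest flips dominate. If $Ma^{L/2}\to\infty$, they are numerous and average out. Otherwise their number is of order one, however large $M$ is.

To make this rigorous, we isolate a window of boundedly many layers around $K$. Moment bounds remove the earlier layers, and later layers are unlikely to contain a flip. Inside the window, we show that distinct flips contribute almost orthogonal gradients with independent Gaussian amplitudes. We do not assume gradient independence.

Several tools come from earlier work. The sign symmetry in Lemma A.3 is adapted from Hanin & Nica (2020b), who also derived the log-normal law of $R$. Lemma A.4 uses Gaussian conditioning (Bolthausen, 2014; Yang, 2020). Counting flips is a standard way to bound gradient perturbations from above (Allen-Zhu et al., 2019). The finite-width angle process in (Z) was studied by Jakub & Nica (2023) and Li & Nica (2024); we prove the estimates we need directly. The representation of a distance by random cuts, which underlies $\mu_A$, is classical (Chentsov, 1957).

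## 4. Predictions of the NTK

### 4.1. The critical width

For a positive definite matrix $B$, let

$$\mathsf w(B):=\frac{B^{-1}\mathbf 1}{\mathbf 1^\top B^{-1}\mathbf 1}.$$

This vector minimizes $v^\top Bv$ subject to $\sum_iv_i=1$.

**Theorem 4.1 (Critical width for NTK regression).** *As $L\to\infty$, the infinite-width vector $w_L^\infty$ has a limit $w^*$.*

1. *With **random biases**, $w^*=\mathsf w\big((d_{0i}+d_{0j}-d_{ij})_{i,j}\big)$. Moreover, $w-w_L^\infty\to0$ in probability if and only if $Ma^{L/2}\to\infty$.*
2. *With **zero biases**, $w^*=\mathbf 1/m$. Moreover, $w-w_L^\infty\to0$ in probability if and only if $M/L\to\infty$.*

For example, with $\sigma_w=\sigma_b=1$, the approximation fails from depth $2\log_2M$ onwards. With zero biases the required width is smaller, but the limiting predictor only returns the mean label.

The sufficiency in part 1 does not follow from entrywise concentration either. An entrywise error of order $M^{-1/2}$ exceeds the relative size $a^{L/2}$ of $\Gamma$ until $M$ reaches order $a^{-L}$.

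### 4.2. Below the critical width

**Theorem 4.2 (Random or trivial predictions).** *Consider setting (B) with $Ma^{L/2}$ bounded, so that $s\asymp M^2a^L$.*

1. *If $\rho/s$ is bounded, then for every training index $i$ and every $\omega>0$,*
$$\liminf\mathbb P\big(|w_\rho-\mathbf e_i|<\omega\big)>0,$$
*where $\mathbf e_i$ is the $i$-th standard basis vector.*
2. *If $\rho/s\to\infty$, then $(w_\rho)_i-(w_\rho)_j\to0$ in probability for all $i,j$.*

In the first case, the prediction nearly copies any prescribed training label with non-vanishing probability, however far that training point is from $x_0$. No deterministic kernel can reproduce this behavior. In the second case, the predictor asymptotically ignores the positions of the inputs. The theorem covers every width that is polynomial in $L$ and at least linear.

### 4.3. Conditioning

**Theorem 4.3 (Condition number).** *Let $\kappa$ be the condition number of $\Theta(X,X)$. Then $\log(\kappa\eta)$ is bounded in probability. Thus $\kappa$ is of order $\max(a^{-L/2},a^{-L}/M)$ in (B) and of order $L$ in (Z).*

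Jacot et al. (2019) bounded the distance from the normalized infinite-width NTK to a constant by $O(a^{L/2})$ for ReLU. Their bound for smooth activations with the same contraction rate is $O(La^L)$, and they suggested that the slower collapse is an advantage of ReLU. By Theorem 4.3, this gain in the exponential rate is absent at polynomial width.

**Remark 2.** Multiplying $f$ by a constant does not change $w$. Hence the lazy-training rescaling of Chizat et al. (2019) does not affect the critical width.

## 5. Conclusions and future work

In the ordered phase, concentration of the NTK holds for all entries and for both kinds of bias initialization. It extends to the predictions exactly when many neurons in the last hidden layer flip. With random biases, this requires width exponential in depth.

Our results concern the kernel at initialization and a fixed number of samples. We have not determined how the threshold depends on $m$. For $\lambda>0$, we have also not identified the law of $\Gamma^S$ in (B) or the law of $d$ in (Z), since the thresholds do not require them. Finally, our lower bound uses the discontinuity of $\phi'$, so the critical width for smooth activations may be much smaller.

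## References

- Allen-Zhu, Z., Li, Y., and Song, Z. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.
- Arora, S., Du, S. S., Hu, W., Li, Z., Salakhutdinov, R., and Wang, R. On exact computation with an infinitely wide neural net. *NeurIPS*, 2019.
- Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- Buchanan, S., Gilboa, D., and Wright, J. Deep networks and the multiple manifold problem. *ICLR*, 2021.
- Chentsov, N. N. Lévy Brownian motion for several parameters and generalized white noise. *Theory Probab. Appl.*, 1957.
- Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. *NeurIPS*, 2019.
- Hanin, B. and Nica, M. Finite depth and width corrections to the neural tangent kernel. *ICLR*, 2020a.
- Hanin, B. and Nica, M. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 2020b.
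- Hayou, S., Doucet, A., and Rousseau, J. Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654, 2019.
- Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- Jacot, A., Gabriel, F., Ged, F., and Hongler, C. Order and chaos: NTK views on DNN normalization, checkerboard and boundary artifacts. arXiv:1907.05715, 2019.
- Jakub, C. and Nica, M. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. arXiv:2302.09712, 2023.
- Li, M. B. and Nica, M. Differential equation scaling limits of shaped and unshaped neural networks. *TMLR*, 2024.
- Matveev, M., Esser, P., Kutyniok, G., and Seleznova, M. Deviations from the NTK regime in CNNs under joint depth-width scaling. arXiv:2611.25624, 2026.
- Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J., and Ganguli, S. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.
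- Seleznova, M. and Kutyniok, G. Analyzing finite neural networks: Can we trust neural tangent kernel theory? arXiv:2012.04477, 2020.
- Seleznova, M. and Kutyniok, G. Neural tangent kernel beyond the infinite-width limit: Effects of depth and initialization. *ICML*, 2022.
- Xiao, L., Pennington, J., and Schoenholz, S. S. Disentangling trainability and generalization in deep neural networks. *ICML*, 2020.
- Yang, G. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

## A. Proofs

Constants $c,C,C_p>0$ may depend on the initialization hyperparameters, $\alpha_0$, the inputs and $\sup L/M$. We assume that $M$ is large. The $\sigma$-algebra $\mathcal F_\ell$ is generated by the parameters of layers $1,\dots,\ell$.

Put $u_i^\ell:=z_i^\ell/|z_i^\ell|$ and $\bar x_i^\ell:=(x_i^\ell,1)$. Let $D_i^\ell$ be the diagonal matrix with entries $\mathbb 1\{h^\ell_{i,n}>0\}$, and let $F_{ij}^\ell:=(D_i^\ell-D_j^\ell)^2$. Backpropagation reads

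$$\delta_i^L=1,\qquad\gamma_i^\ell=(W^{\ell+1})^\top\delta_i^{\ell+1},\qquad\delta_i^\ell=D_i^\ell\gamma_i^\ell .$$

We write $\Delta_{ij}^\ell:=\delta_i^\ell-\delta_j^\ell$. The gradient $\psi_i:=\nabla f(x_i)$ has one block $\delta_i^\ell\otimes\bar x_i^{\ell-1}$ for each layer.

In (Z), whenever an activation vector $x_i^\ell$ vanishes, we replace it by $a^{\ell/2}\mathbf e_1$ and continue to use the formulas above. This matters only on an event of probability at most $(m+1)L2^{-M}$. It can only increase $\Theta_{ii}$, and it ensures that $z_i^\ell\neq0$.

We use three elementary facts.

**(F1)** Consider an average of $M$ i.i.d. non-negative variables with mean at most one, each bounded by twice a squared standard Gaussian. Its $p$-th moment is at most $1+C_p/M$ for $p\in\mathbb N$. Indeed, in the expanded power, only a fraction $O(p^2/M)$ of the terms have a repeated index. One such average is $\Xi:=\frac2M\sum_n\phi(g_n)^2$ with $g_n$ i.i.d. standard Gaussian. It has mean $1$ and variance $5/M$.

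**(F2)** Let $(h,h',\zeta)$ be a centered Gaussian vector, and let $h,h'$ have correlation $\cos\theta$. Then
$$\mathbb P(hh'<0)=\theta/\pi,\qquad\mathbb E[\zeta^2;\,hh'<0]\le\theta\,\mathbb E\zeta^2 .$$
To see this, use polar coordinates in a Gaussian plane containing $h,h'$. The event depends only on the angle, the squared radius has mean $2$, and the component of $\zeta$ orthogonal to the plane is independent of both.

**(F3)** For non-zero vectors $z,z'$,
$$\Big|\frac z{|z|}-\frac{z'}{|z'|}\Big|^2=\frac{|z-z'|^2-(|z|-|z'|)^2}{|z||z'|}. \tag{4}$$
For diagonal 0–1 matrices $D,D'$, with $F=(D-D')^2$, and any vectors $v,v'$,
$$|Dv-D'v'|^2=|DD'(v-v')|^2+|FDv|^2+|FD'v'|^2. \tag{5}$$

### A.1. Forward propagation

**Lemma A.1 (Angles with random biases).** *In setting (B), the following hold for $i\ne j$ and $\ell\le L$.*

1. *$\big\||z_i^\ell|^2-q\big\|_2\le C(a^\ell+M^{-1/2})$.*
2. *$\big\||z_i^\ell-z_j^\ell|^2\big\|_p\le C_pa^\ell$ and $\|\theta_{ij}^\ell\|_2\le C\epsilon_\ell$.*
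3. *There are constants $d_{ij}$ such that $\theta_{ij}^\ell/\epsilon_\ell\to d_{ij}$ in probability whenever $\ell\to\infty$ and $\ell/M\to0$. The corresponding matrix $G$ is positive definite.*
4. *$\mathbb P(\theta_{ij}^{L-1}\ge c\epsilon_L)\ge c$ for large $L$.*

*Proof.* **Part 1.** Put $Q_i^\ell:=|z_i^\ell|^2$. Then $Q_i^{\ell+1}=\sigma_b^2+aQ_i^\ell\Xi$ with an independent copy of $\Xi$. Hence $\|Q_i^\ell\|_2\le C$ and
$$\mathbb E(Q_i^{\ell+1}-q)^2\le a^2\,\mathbb E(Q_i^\ell-q)^2+C/M .$$
Iterating gives the claim.

**Part 2.** Put $Z_\ell:=a^{-\ell}|z_i^\ell-z_j^\ell|^2$. If $Z_\ell=0$, then $Z_{\ell+1}=0$. Otherwise, given $\mathcal F_{\ell-1}$, the ratio $Z_{\ell+1}/Z_\ell$ is the average of the i.i.d. variables
$$2\big(\phi(h^\ell_{i,n})-\phi(h^\ell_{j,n})\big)^2\big/|z_i^\ell-z_j^\ell|^2 .$$
The sum $(\phi(h)-\phi(h'))^2+(\phi(-h)-\phi(-h'))^2$ equals $(h-h')^2$ if $hh'\ge0$. Otherwise it lies between $\frac12(h-h')^2$ and $(h-h')^2$. By symmetry and (F2), the conditional mean of the ratio lies in $[1-\theta_{ij}^\ell,1]$.

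Now (F1) and $L=O(M)$ give $\|Z_\ell\|_p\le C_p$. Since $|z_i^\ell|\ge\sigma_b$, identity (4) gives $\theta_{ij}^\ell\le C\epsilon_\ell Z_\ell^{1/2}$.

**Part 3.** The conditional mean of $Z_{\ell+1}-Z_\ell$ is at most $C\epsilon_\ell Z_\ell^{3/2}$ in absolute value, and its conditional variance is at most $CZ_\ell^2/M$. Splitting into drift and martingale parts, we get for $k\le\ell$
$$\mathbb E|Z_\ell-Z_k|\le C\big(\epsilon_k+\sqrt{\ell/M}\big),\qquad\mathbb EZ_\ell\ge\mathbb EZ_k-C\epsilon_k. \tag{6}$$

For fixed $k$, the law of large numbers shows that the Gram matrix of $(z_i^k)_{i=0}^m$ converges in probability to a matrix $\Sigma^{(k)}$, where
$$\Sigma^{(k+1)}=\sigma_b^2\mathbf 1\mathbf 1^\top+2a\,\mathbb E[\phi(h)\phi(h)^\top],\qquad h\sim\mathcal N(0,\Sigma^{(k)}).$$
So $Z_k$ has a deterministic limit for each $k$. By (6), these limits form a Cauchy sequence. Denote its limit by $qd_{ij}^2$. Then (6) also gives $Z_\ell\to qd_{ij}^2$ when $\ell\to\infty$ and $\ell/M\to0$.

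Next let $U_\ell:=Q_i^\ell-Q_j^\ell$. Given $\mathcal F_{\ell-1}$, the variable $U_{\ell+1}$ has mean $aU_\ell$ and variance at most $Ca^\ell Z_\ell(Q_i^\ell+Q_j^\ell)/M$. Hence $\mathbb EU_\ell^2\le C(a^{2\ell}+a^\ell/M)$. Since $(|z_i^\ell|-|z_j^\ell|)^2\le CU_\ell^2$, identity (4) and part 1 yield
$$(\theta_{ij}^\ell/\epsilon_\ell)^2=Z_\ell/q+o_P(1)\qquad\text{whenever }\ell\to\infty. \tag{7}$$
This proves the convergence.

It remains to show that $G$ is positive definite. The vectors $z_i^1$ are pairwise non-parallel. The functions $g\mapsto\phi(\langle g,z_i^1\rangle)$ therefore have their kinks on distinct hyperplanes and are linearly independent. Thus $\Sigma^{(2)}\succ0$, and the same argument gives $\Sigma^{(k)}\succ0$ for all $k\ge2$.

Let $v=(v_0,\dots,v_m)\ne0$ have zero sum. By symmetry and (F2),
$$v^\top\Sigma^{(k+1)}v\ge a\,\mathbb E\big[\langle v,h\rangle^2;\ \text{all }h_i\text{ have the same sign}\big]\ge a(1-C\epsilon_k)\,v^\top\Sigma^{(k)}v .$$
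Since $\sum_k\epsilon_k<\infty$, the limit of $a^{-k}v^\top\Sigma^{(k)}v$ is positive. This limit equals $q\sum_{i,j\ge1}v_iv_jG_{ij}$.

**Part 4.** By (6), $\liminf\mathbb EZ_{L-1}\ge qd_{ij}^2>0$. The second moment of $Z_{L-1}$ is bounded, so the Paley–Zygmund inequality and (7) give the claim. ∎

In (B) we have $K\to\infty$ and $K=O(\log M)$. Part 3 therefore applies to all layers at bounded distance from $K$.

**Lemma A.2 (Angles with zero biases).** *In setting (Z), the following hold for $i\ne j$.*

1. *$\|\theta_{ij}^\ell\|_2\le C/\ell$ for $\ell\le L$.*
2. *$\log(L\theta_{ij}^{L-1})$ is bounded in probability, and $\theta_{ij}^{L-1-t}/\theta_{ij}^{L-1}\to1$ in probability for fixed $t\ge0$.*
3. *If $\lambda=0$, then $L\theta_{ij}^{L-1}\to3\pi$ in probability.*

*Proof.* Let $r_\ell:=|u_i^\ell-u_j^\ell|=2\sin(\theta^\ell_{ij}/2)$. Condition on $\mathcal F_{\ell-1}$ with $r=r_\ell>0$, and write $\theta=\theta^\ell_{ij}$. Put $\phi_n:=\phi(\langle g_n^\ell,u_i^\ell\rangle)$, $\tilde\phi_n:=\phi(\langle g_n^\ell,u_j^\ell\rangle)$, and
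$$V:=\frac2M\sum_n\Big(\frac{(\phi_n-\tilde\phi_n)^2}{r^2},\ \frac{\phi_n^2-\tilde\phi_n^2}{r},\ \phi_n^2,\ \tilde\phi_n^2\Big).$$
The summands are i.i.d. and sub-exponential, uniformly in $r$. From $2\pi\mathbb E[\phi_n\tilde\phi_n]=\sin\theta+(\pi-\theta)\cos\theta$, we obtain $\mathbb EV=(\varkappa,0,1,1)$, where
$$\varkappa=1-\frac{\sin\theta-\theta\cos\theta}{\pi(1-\cos\theta)}=1-\frac{2r}{3\pi}+O(r^2),\qquad\tfrac12\le\varkappa\le1-cr .$$

By Bernstein's inequality, $|V-\mathbb EV|\le1/10$ except with probability $Ce^{-cM}$. On that event, (4) gives
$$\frac{r_{\ell+1}^2}{r^2}=\Phi(V):=\frac{V_1-V_2^2/(\sqrt{V_3}+\sqrt{V_4})^2}{\sqrt{V_3V_4}}.$$
We modify the Markov chain $(r_\ell)$ by setting $r_{\ell+1}^2=\varkappa r^2$ on the exceptional event. The two chains can be coupled to agree except with probability $CLe^{-cM}=O(L^{-2})$, so it suffices to treat the modified chain.

On the ball $|V-\mathbb EV|\le1/10$, the function $\Phi$ is smooth and bounded away from zero. A second-order Taylor expansion gives
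$$\mathbb E\big[(r_{\ell+1}/r)^{2\alpha}\mid r\big]=\varkappa^\alpha+O(1/M),\qquad\alpha\in\{1,-\tfrac12,-1\}. \tag{8}$$

With $\alpha=1$, Jensen's inequality gives
$$\mathbb Er_{\ell+1}^2\le(1+C/M)\,\mathbb Er_\ell^2-c\,(\mathbb Er_\ell^2)^{3/2}.$$
Thus $y_\ell:=(1+C/M)^{-\ell}\mathbb Er_\ell^2$ satisfies $y_{\ell+1}\le y_\ell-cy_\ell^{3/2}$. Hence $y_\ell^{-1/2}$ grows at least linearly, which proves part 1.

With $\alpha=-1$, we get $\|1/r_{\ell+1}\|_2\le(1+C/M)\|1/r_\ell\|_2+C$, so $\|1/r_\ell\|_2\le C\ell$. Together with part 1, this gives the boundedness in part 2. The ratios tend to one because $\varkappa\to1$ and $V-\mathbb EV\to0$ in probability.

Finally, (8) shows that the increment of $1/r_\ell$ has conditional mean $\frac1{3\pi}+O(r_\ell+\frac1{Mr_\ell})$ and conditional variance $O(\frac1{Mr_\ell^2})$. Therefore
$$\mathbb E\Big|\frac1{r_\ell}-\frac\ell{3\pi}\Big|\le C\Big(1+\log\ell+\frac{\ell^2}M+\sqrt{\frac{\ell^3}M}\Big),$$
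which proves part 3. ∎

In (Z), $|x_i^\ell|^2=a\,\Xi\,|x_i^{\ell-1}|^2n_\ell/n_{\ell-1}$ unless $\Xi=0$, so $\big\||x_i^\ell|^2\big\|_2\le Ca^\ell$. Combining this with Lemma A.1, we have in both settings
$$\big\||\bar x_i^{\ell-1}|^2\big\|_2\le C\nu,\qquad\mathbb E|x_i^{\ell-1}-x_j^{\ell-1}|^2\le C\nu a^\ell,\qquad\big\||\bar x_i^{\ell-1}|^2/\nu-1\big\|_2\to0\ \text{ if }\ell\to\infty. \tag{9}$$

### A.2. Backpropagation

Let $R_\ell$ denote a product of $L-1-\ell$ independent copies of $\Xi$. By (F1), $\|R_\ell\|_p\le C_p$. Put $\eta_\ell:=\eta\,a^{(K-\ell)/2}$. In both settings,
$$a^{L-\ell}\sum_{k=\ell}^{L-1}\epsilon_k\le C\eta_\ell. \tag{10}$$
In (B), this follows by summing a geometric series. In (Z), with $t=L-\ell$, the left side is at most $a^t\,t/(L-t)\le a^t\,t(t+1)/L$.

**Lemma A.3 (Backpropagated errors).** *For $1\le\ell\le L-1$, the following hold.*

1. *Each $\gamma_i^\ell$ is independent of $\mathcal F_\ell$. It has the law of $(2a^{L-\ell}R_\ell/M)^{1/2}g$, where $g$ is a standard Gaussian vector independent of $R_\ell$. Also, $|\delta_i^\ell|^2$ is independent of $\mathcal F_{\ell-1}$ and has the law of $a^{L-\ell}R_{\ell-1}$.*
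2. *For every $\mathcal F_\ell$-measurable unit vector $u$, we have $\mathbb E\langle\gamma_i^\ell-\gamma_j^\ell,u\rangle^2\le C\eta_\ell/M$.*
3. *$\big\|\mathbb E[|\Delta_{ij}^\ell|^2\mid\mathcal F_{\ell-1}]\big\|_2\le C\eta_\ell$.*

*Proof.* **Part 1.** We use downward induction, starting from $\gamma_i^{L-1}=(W^L)^\top$. Suppose the claim holds for $\gamma_i^\ell$. The signs $\varsigma_n$ of its coordinates are then uniform and independent of their moduli and of $\mathcal F_\ell$. Denoting the rows of $W^\ell$ by $W_n^\ell$, we have
$$\gamma_i^{\ell-1}=\sum_n(D_i^\ell)_{nn}\,|\gamma_{i,n}^\ell|\,\varsigma_nW_n^\ell .$$

Condition on $\mathcal F_{\ell-1}$ and on the moduli. Negating $(\varsigma_n,W_n^\ell,b_n^\ell)$ preserves the law, fixes $\varsigma_nW_n^\ell$, and almost surely switches $(D_i^\ell)_{nn}$. So the mask entries are fair coins, independent of the i.i.d. Gaussian vectors $\varsigma_nW_n^\ell$. This gives the stated laws of $|\delta_i^\ell|^2$ and $\gamma_i^{\ell-1}$ conditionally on $\mathcal F_{\ell-1}$.

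**Part 2.** Define $v_i^\ell:=u$ and $v_i^k:=D_i^kW^kv_i^{k-1}$ for $k>\ell$. Then $\langle\gamma_i^\ell,u\rangle=W^Lv_i^{L-1}$. By sign symmetry, $|v_i^k|^2$ has the law of $a\Xi|v_i^{k-1}|^2$ given $\mathcal F_{k-1}$. Hence $\mathbb E[|v_i^k|^4\mid\mathcal F_\ell]\le Ca^{2(k-\ell)}$.

By (5), sign symmetry and (F2),
$$\mathbb E\big[|v_i^k-v_j^k|^2\mid\mathcal F_{k-1}\big]\le a|v_i^{k-1}-v_j^{k-1}|^2+C\theta_{ij}^k\big(|v_i^{k-1}|^2+|v_j^{k-1}|^2\big).$$
Iterating and applying the Cauchy–Schwarz inequality, we obtain
$$\mathbb E\big[\langle\gamma_i^\ell-\gamma_j^\ell,u\rangle^2\mid\mathcal F_\ell\big]\le\frac{Ca^{L-\ell}}M\sum_{k=\ell+1}^{L-1}\mathbb E\big[(\theta_{ij}^k)^2\mid\mathcal F_\ell\big]^{1/2}. \tag{11}$$
By Lemmas A.1 and A.2 and by (10), the right side has $\|\cdot\|_2$-norm at most $C\eta_\ell/M$.

**Part 3.** By (5),
$$|\Delta_{ij}^\ell|^2\le|\gamma_i^\ell-\gamma_j^\ell|^2+|F_{ij}^\ell\gamma_i^\ell|^2+|F_{ij}^\ell\gamma_j^\ell|^2 .$$
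For the first term, sum (11) over a basis. By part 1, each of the other terms has conditional mean $2a^{L-\ell}\theta_{ij}^\ell/\pi$ given $\mathcal F_{\ell-1}$. Now apply (10). ∎

### A.3. The layers around $K$

Fix $T\in\mathbb N$. Let $K':=\min(K+T,L-1)$, and call $\{K-T,\dots,K'\}$ the *window*. In this subsection, implicit constants may depend on $T$.

**Lemma A.4 (One backward step).** *For $\ell$ in the window,*
$$|\Delta_{ij}^\ell|^2=a|\Delta_{ij}^{\ell+1}|^2+|F_{ij}^\ell\gamma_0^\ell|^2+o_P(\eta),\qquad\langle\delta_0^\ell,\Delta_{i0}^\ell\rangle=a\langle\delta_0^{\ell+1},\Delta_{i0}^{\ell+1}\rangle+o_P(\sqrt\eta).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of $x_0^\ell,\dots,x_m^\ell$. The vectors $\delta_i^{\ell+1}$ depend on $W^{\ell+1}$ only through $W^{\ell+1}\Pi$. Take an independent copy $W'$ of $W^{\ell+1}$ and set
$$\tilde W:=W^{\ell+1}(I-\Pi)+W'\Pi,\qquad\tilde\gamma_i:=\tilde W^\top\delta_i^{\ell+1}.$$
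Then $\tilde W$ has the law of $W^{\ell+1}$ and is independent of $\mathcal F_\ell$ and the $\delta_i^{\ell+1}$ jointly.

We omit the superscript $\ell$ for the rest of the proof. We have $\gamma_i-\tilde\gamma_i=\Pi\gamma_i-\Pi\tilde\gamma_i$, and $\Pi$ has rank at most $m+1$. Lemma A.3 therefore gives
$$|\delta_0^{\ell+1}|^2=O_P(1),\qquad|\Delta_{ij}^{\ell+1}|^2=O_P(\eta),\qquad|F_{ij}\gamma_0|^2=O_P(\eta),$$
$$|\gamma_0-\tilde\gamma_0|^2=O_P(1/M),\qquad|(\gamma_i-\gamma_j)-(\tilde\gamma_i-\tilde\gamma_j)|^2=O_P(\eta/M).$$

Let $B$ be an $\mathcal F_\ell$-measurable diagonal 0–1 matrix with $\operatorname{tr}B/M\to b$ in probability. Let $v,v'$ be among the vectors $\delta_0^{\ell+1}$ and $\Delta_{ij}^{\ell+1}$. Chebyshev's inequality, applied conditionally on $B,v,v'$, gives
$$\langle\tilde W^\top v,B\tilde W^\top v'\rangle=2ab\,\langle v,v'\rangle+o_P(1)\,|v||v'| .$$
The angles tend to zero, so $b=1/2$ for $B=D_iD_j$ and $b=0$ for $B=F_{ij}$. Consequently,
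$$|D_iD_j(\gamma_i-\gamma_j)|^2=a|\Delta_{ij}^{\ell+1}|^2+o_P(\eta),\qquad|F_{ij}(\gamma_k-\gamma_0)|^2=o_P(\eta)\ \text{ for all }k,$$
$$\langle D_0\gamma_0,D_i(\gamma_i-\gamma_0)\rangle=a\langle\delta_0^{\ell+1},\Delta_{i0}^{\ell+1}\rangle+o_P(\sqrt\eta).$$

The first claim now follows from (5) and the identity $F_{ij}D_i+F_{ij}D_j=F_{ij}$. For the second, write $\Delta_{i0}=D_i(\gamma_i-\gamma_0)+(D_i-D_0)\gamma_0$ and note that
$$|\langle D_0\gamma_0,(D_i-D_0)\gamma_0\rangle|\le|F_{i0}\gamma_0|^2=O_P(\eta)=o_P(\sqrt\eta).\qquad∎$$

Define the *type* of neuron $n$ in layer $\ell$ as the set $\{i:(D_i^\ell)_{nn}\ne(D_0^\ell)_{nn}\}$. For $\ell=K+t$ in the window and non-empty $A$, put
$$Y_{A,t}:=\frac M{2a^{L-\ell}}\sum_{n\text{ of type }A}(\gamma_{0,n}^\ell)^2 .$$

**Lemma A.5 (Flips and their amplitudes).** *Assume (2). If $\tau<\infty$, then $(Y_{A,t})_{A,t}\Rightarrow(R\chi^2_{A,t})_{A,t}$ jointly over the window. If $\tau=\infty$, then $Y_{A,t}/(M\epsilon_K)\to\beta^t\mu_A$ in probability.*

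*Proof.* **Step 1: probabilities of types.** Consider deterministic unit vectors $u_i$ whose angles satisfy $\theta_{ij}/\epsilon\to d_{ij}$ as $\epsilon\to0$. For a standard Gaussian vector $g$, write
$$\langle g,u_i\rangle=\cos\theta_{0i}\,(h+\epsilon\xi_i^\epsilon),\qquad h:=\langle g,u_0\rangle .$$
Then $\xi^\epsilon$ is Gaussian and independent of $h$. Its covariance is
$$\frac{\cos\theta_{ij}-\cos\theta_{0i}\cos\theta_{0j}}{\epsilon^2\cos\theta_{0i}\cos\theta_{0j}}\to G_{ij}.$$
By symmetry, the probability of type $A$ is twice its contribution from $h<0$. Substituting $h=-\epsilon t$ and using dominated convergence, we find that it equals
$$\epsilon\sqrt{2/\pi}\int_0^\infty e^{-\epsilon^2t^2/2}\,\mathbb P(\{i:\xi_i^\epsilon>t\}=A)\,dt=\epsilon\,(\mu_A+o(1)).$$
Comparison with (F2) also gives, with the convention $\mathbf 1_A(0)=0$,
$$\sum_A\mu_A\big(\mathbf 1_A(i)-\mathbf 1_A(j)\big)^2=d_{ij}/\pi. \tag{12}$$

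Let $P_{A,t}$ be the probability of type $A$ in layer $K+t$, given $\mathcal F_{K+t-1}$. By Lemmas A.1 and A.2, the rescaled angles in all layers of the window converge jointly to the same $d$. Hence $(P_{A,t}/\epsilon_K)\Rightarrow(\beta^t\mu_A)$ jointly.

**Step 2: numbers of flips.** Given $\mathcal F_{K+t-1}$, the numbers $N_{A,t}$ of neurons of each type are multinomial.

If $\tau=\infty$, then $d$ is deterministic and $N_{A,t}/(M\epsilon_K)\to\beta^t\mu_A$. Also $L-\ell$ is bounded in the window, so $R_\ell\to1$. Lemma A.3(1) and the law of large numbers then prove the claim in this case.

Suppose that $\tau<\infty$. The conditional law of $(N_{A,t})_A$ is within $o_P(1)$, in total variation, of independent Poisson laws with means $MP_{A,t}$. By Step 1,
$$MP_{A,t}=\beta^{t+T}MP_{A,-T}+o_P(1),$$
and $P_{A,-T}$ is $\mathcal F_{K-T-1}$-measurable. Successive conditioning shows that the counts converge jointly in law. Given $d$, the limits are independent Poisson$(\tau\beta^t\mu_A)$ variables.

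**Step 3: amplitudes for $\tau<\infty$.** For each flipping neuron $(\ell,n)$ in the window, define
$$v^\ell:=\mathbf e_n,\qquad v^k:=a^{-1/2}D_0^kW^kv^{k-1}\quad(\ell<k\le K').$$
Then $\gamma_{0,n}^\ell=a^{(K'-\ell)/2}\langle\gamma_0^{K'},v^{K'}\rangle$.

Consider two such sequences $v,\tilde v$, possibly equal, that start before layer $k$. Given $\mathcal F_{k-1}$, sign symmetry shows that $\langle v^k,\tilde v^k\rangle$ has mean $\langle v^{k-1},\tilde v^{k-1}\rangle$. Its variance is at most $C|v^{k-1}|^2|\tilde v^{k-1}|^2/M$.

Moreover, the largest coordinate of $v^k$ has modulus $O_P(\sqrt{\log M/M})\,|v^{k-1}|$. Thus $v^k$ is asymptotically orthogonal to all the basis vectors that start in layer $k$. The number of flips is bounded in probability. Induction over $k$ therefore shows that the Gram matrix of the vectors $v^{K'}$ is $I+o_P(1)$.

These vectors and the types are $\mathcal F_{K'}$-measurable. By Lemma A.3(1), we may write, jointly in law with them,
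$$\gamma_{0,n}^\ell=(2a^{L-\ell}R_{K'}/M)^{1/2}\langle g,v^{K'}\rangle,$$
where $R_{K'}$, $g$ and $\mathcal F_{K'}$ are independent. The inner products are thus asymptotically independent standard Gaussians, independent of the counts and of $R_{K'}$.

Finally, $R_{K'}\Rightarrow R$. In (Z), the product is empty. In (B), it has $(\lambda+o(1))M$ factors, all of which lie in $[1/2,3/2]$ with probability tending to one. The claim follows from the expansion $\log\Xi=(\Xi-1)-\frac12(\Xi-1)^2+O(|\Xi-1|^3)$ and the central limit theorem. ∎

### A.4. Variability of the contrast matrix

Write $\psi_i-\psi_0=\psi_i^F+\psi_i^S$, where the blocks in layer $\ell$ are
$$\psi_i^{F,\ell}:=\Delta_{i0}^\ell\otimes\bar x_0^{\ell-1},\qquad\psi_i^{S,\ell}:=\delta_i^\ell\otimes(\bar x_i^{\ell-1}-\bar x_0^{\ell-1}).$$
Note that $\psi_i^{F,L}=0$. Lemma A.3 and (9) give
$$\mathbb E|\psi_i^{F,\ell}|^2\le C\nu\eta_\ell,\qquad\mathbb E|\psi_i^{S,\ell}|^2\le C\nu a^L. \tag{13}$$

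**Proof of Theorem 3.1.** We have $\Theta_{ii}/\nu=\sum_\ell|\delta_i^\ell|^2|\bar x_i^{\ell-1}|^2/\nu$, and the two factors in each term are independent. By Lemma A.3(1) and (9), the term with $\ell=L-t$ has $\|\cdot\|_2$-norm at most $Ca^t$. For fixed $t$, it converges to $a^t$ in mean square. Hence $\Theta_{ii}/\nu\to1/(1-a)$ in mean square.

Summing (13) over the layers gives
$$\mathbb E\Gamma_{ii}=\mathbb E|\psi_i-\psi_0|^2\le C\nu\epsilon_L. \tag{14}$$
So all the ratios $\Theta_{ij}/\nu$ have the same limit in probability. Their squares are uniformly integrable because $2|\Theta_{ij}|\le\Theta_{ii}+\Theta_{jj}$. This also covers the unmodified network in (Z), whose diagonal entries are no larger. Part 1 follows.

For part 2, let $H:=\min(|\bar x_0^{L-2}|^2,|\bar x_i^{L-2}|^2)$. A neuron $n$ of layer $L-1$ that flips between $x_0$ and $x_i$ contributes at least $(W_n^L)^2H$ to $\Gamma_{ii}$, through its incoming weights and bias. Hence
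$$\mathbb E\Gamma_{ii}^2\ge\sum_n\mathbb E\big[(F_{i0}^{L-1})_{nn}(W_n^L)^4H^2\big]\ge\frac cM\,\mathbb E[\theta_{i0}^{L-1}H^2]\ge cMa^{L/2}.$$
The last step uses Lemma A.1(4) and (9). Dividing by the square of (14) completes the proof. ∎

**Proof of Theorem 3.2.** Let $s\Gamma^F$ and $s\Gamma^S$ be the Gram matrices of $(\psi_i^F)_{i\geq1}$ and $(\psi_i^S)_{i\geq1}$.

**Step 1: reduction to the window.** By (13), the layers $\ell<K-T$ contribute at most $Ca^{T/2}$ to $\mathbb E\operatorname{tr}\Gamma^F$.

Let $\mathcal E$ be the event that no neuron flips in any layer beyond $K'$. This event is certain unless we are in (B) with $K+T<L-1$. In that case $M\epsilon_K<a^{-1/2}$, so
$$\mathbb P(\mathcal E^c)\le CM\sum_{k>K+T}\epsilon_k\le Ca^{T/2}.$$
On $\mathcal E$, we have $\Delta_{ij}^\ell=0$ for all $\ell>K'$. The constants in this step do not depend on $T$.

**Step 2: the flip part.** We have $|\psi_i^F-\psi_j^F|^2=\sum_\ell|\Delta_{ij}^\ell|^2|\bar x_0^{\ell-1}|^2$ for $0\le i,j\le m$. On $\mathcal E$, iterate Lemma A.4 downwards from $K'$ and use (9). The window then contributes to $|\psi_i^F-\psi_j^F|^2/s$ the amount
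$$\sum_{t=-T}^{K'-K}\frac{1-a^{t+T+1}}{1-a}\cdot\frac{2a^{-t}}{M\epsilon_K}\sum_A\big(\mathbf 1_A(i)-\mathbf 1_A(j)\big)^2Y_{A,t}+o_P(1).$$
Lemma A.5 gives the joint limit of these expressions for fixed $T$. As $T\to\infty$, these limits increase to
$$\frac{2R}{1-a}\sum_A\Lambda_A\big(\mathbf 1_A(i)-\mathbf 1_A(j)\big)^2 .$$
The errors in Step 1 vanish as $T\to\infty$, uniformly in $L$ and $M$. Polarization therefore gives $\Gamma^F\Rightarrow\mathcal L$.

**Step 3: positive definiteness.** Condition on $d$. Since $\sum_{t\le0}\beta^t=\infty$, we have $\Lambda_A>0$ almost surely whenever $\mu_A>0$.

The numbers $0,\xi_1,\dots,\xi_m$ are almost surely distinct, because the distances $d_{ij}$ are positive. Fix an ordering of them that has positive probability. Every non-empty set $\{i:\xi_i>t\}$ with $t>0$ arising from this ordering has $\mu_A>0$. By the symmetry $\xi\mapsto-\xi$, so does every non-empty set $\{i:\xi_i<-t\}$. These two chains of sets grow one element at a time and together exhaust $\{1,\dots,m\}$. Their indicators thus span $\mathbb R^m$, and $\mathcal L\succ0$.

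**Step 4: the smooth part and the cross terms.** In (Z), (13) gives $\mathbb E\operatorname{tr}\Gamma^S\le CL^2a^L\to0$. In (B), Lemmas A.1(2) and A.3(1) give $\big\||\psi_i^{S,\ell}|^2\big\|_p\le C_p\nu a^L$. Hence
$$\|\operatorname{tr}\Gamma^S\|_p\le C_pLa^{K/2}\le C_p\max(La^{L/2},L/M),$$
which proves part 2.

On $\mathcal E$, only layers $\ell\le K'$ contribute to $\langle\psi_i^F,\psi_j^S\rangle$. In both settings,
$$\sum_{\ell\le K'}\mathbb E|\psi_j^{S,\ell}|^2\le CK'\nu a^L=o(s).$$
Applying the Cauchy–Schwarz inequality and then letting $T\to\infty$ shows that the cross terms are $o_P(s)$. ∎

### A.5. Predictions of the NTK

**Lemma A.6 (Reduction to the contrast matrix).** *Assume (2). Write $\psi_i=\zeta_i\psi_0+\psi_i^\perp$ with $\psi_i^\perp\perp\psi_0$, and let $\Gamma^\perp$ be the Gram matrix of $(\psi_i^\perp)_{i\ge1}$. Then $\zeta\to\mathbf 1$ in probability and $\Gamma^\perp=\Gamma+o_P(s)$. If $\rho/s\to\bar\rho<\infty$, then*
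$$w_\rho=\mathsf w(\Gamma^F+\Gamma^S+\bar\rho I)+o_P(1).$$

*Proof.* We first show that
$$\langle\psi_0,\psi_i-\psi_0\rangle=o_P(\sqrt{\nu s}). \tag{15}$$
For the smooth part, the Cauchy–Schwarz inequality in each layer and (13) give
$$\mathbb E|\langle\psi_0,\psi_i^S\rangle|\le C\sum_\ell(\nu a^{L-\ell})^{1/2}(\nu a^L)^{1/2}\le C\nu a^{L/2}=o(\sqrt{\nu s}).$$
For the flip part, work on $\mathcal E$. By the second claim of Lemma A.4, the window contributes $o_P(\nu\sqrt\eta)=o_P(\sqrt{\nu s})$. The contribution of the earlier layers has expected modulus at most $Ca^{T/4}\sqrt{\nu s}$. Letting $T\to\infty$ proves (15).

Since $\Theta_{00}/\nu\to1/(1-a)$, (15) gives $\zeta_i-1=o_P(\sqrt\eta)$. Therefore
$$\Gamma-\Gamma^\perp=\Theta_{00}(\zeta-\mathbf 1)(\zeta-\mathbf 1)^\top=o_P(s).$$

Finally, $\Theta(X,X)=\Theta_{00}\zeta\zeta^\top+\Gamma^\perp$ and $\Theta(X,x_0)=\Theta_{00}\zeta$. The Sherman–Morrison formula yields
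$$w_\rho=\frac{(\Gamma^\perp+\rho I)^{-1}\zeta}{\Theta_{00}^{-1}+\zeta^\top(\Gamma^\perp+\rho I)^{-1}\zeta}. \tag{16}$$
By Theorem 3.2, $\Gamma^\perp/s$ and its inverse are bounded in probability. Since $s/\Theta_{00}\to0$, the last claim follows. ∎

For each remaining claim, it suffices to consider subsequences that satisfy (2) and along which $\rho/s$ converges in $[0,\infty]$.

**Proof of Theorem 4.3.** Use the decomposition $\Theta(X,X)=\Theta_{00}\zeta\zeta^\top+\Gamma^\perp$. The largest eigenvalue is $(m+o_P(1))\Theta_{00}$, which is of order $\nu$. Since $m\ge2$, some unit vector is orthogonal to $\zeta$. The smallest eigenvalue therefore lies between the extreme eigenvalues of $\Gamma^\perp$, both of which are of order $s=\nu\eta$ in probability. ∎

**Proof of Theorem 4.2.** If $\rho/s\to\infty$, then (16) gives
$$w_\rho=\frac{\mathbf 1+o_P(1)}{\rho/\Theta_{00}+m+o_P(1)},$$
which proves part 2.

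For part 1, we have $\tau<\infty$ and $\bar\rho<\infty$. Let $v:=\mathsf w(\Gamma^F+\Gamma^S+\bar\rho I)$. Comparing this minimizer with $\mathbf e_i$ gives
$$v^\top\Gamma^Fv\le\Gamma_{ii}^F+\Gamma_{ii}^S+\bar\rho .$$
Fix $\omega'>0$. For $u>\bar\rho/\omega'$, consider the open set of symmetric matrices
$$O_u:=\Big\{B:\ B_{ii}<\omega'u,\ \ B\succ u\sum_{j\ne i}\mathbf e_j\mathbf e_j^\top\Big\}.$$
If $\Gamma^F\in O_u$ and $\Gamma^S_{ii}\le\omega'u$, then $\sum_{j\ne i}v_j^2\le3\omega'$. Since $\sum_jv_j=1$, this implies $|v-\mathbf e_i|<\omega/2$ when $\omega'$ is small enough. By Lemma A.6 and the portmanteau theorem, it suffices to find $u$ such that
$$\mathbb P(\mathcal L\in O_u)>\limsup\mathbb P(\Gamma_{ii}^S>\omega'u). \tag{17}$$

Since $G\succ0$, every $\mu_A$ is positive. Thus the $\Lambda_A$ are independent, almost surely positive, and unbounded. Choose $u_0$ with $\mathbb P(\sum_{A\ni i}\Lambda_A\le u_0)>0$. For large $u$, the following independent events together imply $\mathcal L\in O_u$:
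$$R\in[1/2,2],\qquad\sum_{A\ni i}\Lambda_A\le u_0,\qquad\Lambda_{\{j\}}>u\ \text{ for each }j\ne i .$$
Therefore
$$\mathbb P(\mathcal L\in O_u)\ge c\prod_{j\ne i}\mathbb P(\Lambda_{\{j\}}>u)>0 .$$

**Case 1: $\lambda=0$.** The right side of (17) is zero, so we are done.

**Case 2: $\lambda>0$.** Here $J=\infty$. Let $t$ be the least integer with $a^{-t}\ge u$. For large $u$,
$$\mathbb P(\Lambda_{\{j\}}>u)\ge\mathbb P(\chi^2_{\{j\},t}>\tau)\ge ca^{t/2}\ge cu^{-1/2},$$
where the constants may depend on $\tau$. The left side of (17) is thus at least $cu^{-(m-1)/2}$. By Theorem 3.2(2) with $p=m$, the right side is at most $C(\omega'u)^{-m}$. Hence (17) holds for large $u$. ∎

**Proof of Theorem 4.1.** **Sufficiency.** Suppose that $M\epsilon_L\to\infty$. Then $\tau=\infty$, $\lambda=0$, and $\Gamma^S\to0$ in probability. By (3) and (12), $\mathcal L$ is a deterministic positive multiple of $(d_{0i}+d_{0j}-d_{ij})_{i,j}$. Lemma A.6 gives $w\to w^*:=\mathsf w(\mathcal L)$ in probability. In (Z), all distances equal $3\pi$, so $w^*=\mathbf 1/m$.

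This limit is the same for every such sequence of widths. Choose one that grows so fast that $(\Theta_{ij}/\nu)-\Theta_L^\infty=o_P(\epsilon_L^2)$. By the proof of Theorem 4.3, the smallest eigenvalue of $\Theta(X,X)/\nu$ is of order $\eta\asymp\epsilon_L$. Hence $w_L^\infty$ is defined for large $L$, and $w-w_L^\infty\to0$ along this sequence. It follows that $w_L^\infty\to w^*$, which proves sufficiency for every sequence with $M\epsilon_L\to\infty$.

**Necessity.** Pass to a subsequence along which $M\epsilon_L$ is bounded and (2) holds. In (B), Theorem 4.2(1) with $i=1$ and $i=2$ excludes convergence of $w$ to any deterministic vector.

In (Z), Lemma A.6 gives $w\Rightarrow v:=\mathsf w(\mathcal L)$. By Step 3 in the proof of Theorem 3.2, there is an index $j$ with $\mathbb P(\mu_{\{j\}}>0)>0$. For any $i\ne j$,
$$\frac2{1-a}\Lambda_{\{j\}}v_j^2\le v^\top\mathcal Lv\le\mathcal L_{ii}.$$
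Given $d$ with $\mu_{\{j\}}>0$, the variable $\Lambda_{\{j\}}$ is unbounded and independent of $\mathcal L_{ii}$. Hence $|v_j|<1/(2m)$ with positive probability, and $w$ does not converge in probability to $w^*=\mathbf 1/m$. ∎
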